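# Optimal Rips Parameters for the Analysis of Scalar Fields over Point Cloud Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given an ε-sample of a compact Riemannian manifold of convexity radius at least ϱ, which nested pairs of Rips complexes $R_\delta\subseteq R_{\delta'}$ are guaranteed to approximate the persistence diagrams of a $c$-Lipschitz function? Chazal, Guibas, Oudot and Skraba proved that $\delta'=2\delta$ works when $2\varepsilon\le\delta<\varrho/2$. We show that, when all dimensions and homological degrees are allowed, the answer is exactly the triangle $2\varepsilon\le\delta$, $\delta+\varepsilon\le\delta'\le\varrho$. The bottleneck error of the output is then at most $c\delta'$, and this bound cannot be lowered.

Our counterexamples are closed manifolds of large dimension, and they defeat even scales chosen after seeing the data. For every $\varepsilon>\varrho/3$ there is a sample on which no pair of Rips complexes gives the right Betti numbers. For arbitrarily small $\varepsilon/\varrho$ there is a sample on which no single Rips complex does. Thus the curvature bounds in quantitative versions of Latschev's theorem cannot simply be dropped. On closed manifolds and in a fixed degree $k\ge1$, a single scale $\delta\le\varrho$ suffices when $\delta\ge(k+1)\varepsilon$, and can fail up to a value of order $\sqrt k\,\varepsilon$.

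**Key-words:** Persistent homology, Vietoris-Rips complexes, Sampling theory, Convexity radius, Latschev's theorem, Lower bounds

## 1 Introduction

Suppose that a scalar field is known only at finitely many points of an unknown manifold, along with the distances between these points. Chazal, Guibas, Oudot and Skraba [5] recover its persistence diagram by building two Rips filtrations, of parameters δ and 2δ, and keeping the homology of the first that survives in the second. Their guarantee uses one geometric quantity, the convexity radius ϱ, and involves neither curvature nor dimension. If the points form an ε-sample with $\varepsilon<\varrho/4$, if $2\varepsilon\le\delta<\varrho/2$, and if the field is $c$-Lipschitz, then the error is at most $2c\delta$.

The larger complex dominates the cost of this method. Must it be twice as coarse as the smaller one? Can it be dispensed with when the sample is very dense? Are the constants $1/4$ and $2c\delta$ real limits of the construction?

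We answer these questions in the generality of [5], that is, uniformly over all dimensions and degrees. A pair of scales $\delta\le\delta'$ carries a guarantee if and only if

$$2\varepsilon\le\delta\qquad\text{and}\qquad\delta+\varepsilon\le\delta'\le\varrho$$

(Theorem 3.1). So the factor 2 can be replaced by an additive gap of ε, and by no smaller gap, however dense the sample. The sampling constant improves from $1/4$ to $1/3$ and no further. The worst-case error is exactly $c\delta'$ (Theorem 3.4), so the bound $2c\delta$ is optimal for the algorithm of [5].

One might hope to escape these lower bounds by choosing the scales from the data. We rule this out with samples that defeat many pairs at once (Theorem 3.2). When $\varepsilon>\varrho/3$, one sample defeats every pair. When $\varepsilon/\varrho$ is arbitrarily small, one sample defeats every single complex. We also bound the gap needed in each fixed degree (Theorem 3.5).

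The examples rest on the following idea. In a nearly right-angled spherical simplex, a large set of vertices has a circumradius almost equal to its diameter. We place such a simplex in a closed manifold of large convexity radius, surrounded by so much negative curvature that a step away from the simplex is a step away from all its vertices. Sample points can then be kept at distance almost $\delta+\varepsilon$ from all but a few vertices. In a product with a flat torus, we attach one vertex to each point of a finely triangulated sphere. This gives a Rips cycle that no other sample point can help to fill.

**Related work.** Nested Rips pairs were used for homology inference in [6] and for scalar fields in [5]. André, Li, Loiseaux and Oudot [1] extended the method to vector-valued functions on geodesic spaces, with the same constants. For the homology of closed manifolds, a gap of $2\varepsilon$ follows from Hausmann's theorem [10] and the stability of Rips filtrations [4].

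Latschev [15] proved that one Rips complex of a dense sample has the homotopy type of a closed manifold, with constants depending on the manifold. Majhi [16] and Komendarczyk, Majhi and Tran [13] made this quantitative using an upper curvature bound. Oudot and Waas [17] proved the filtered version, so that one Rips filtration suffices for scalar fields in that setting. Komendarczyk [12] replaces curvature by a Jung-type condition on centers. All these quantitative results need circumradii to be a definite factor smaller than diameters. We show that a bound on the convexity radius cannot stand in for such a hypothesis. The closest lower bounds we know are those of Attali *et al.* [2], which concern unions of balls and the reach.

Several of our tools are borrowed. The upper bounds use Hausmann's geodesic coning [10] and the usual map to a nerve. Their refinement in a fixed degree is a variant of the center arguments of [16, 17]. The degeneration of Jung's constant on the sphere is visible in [14], and the critical scale of round spheres is due to Katz [11]. Gulliver [9] grafted round balls into hyperbolic manifolds without creating focal points, and Dibble [7] used such grafts to study the convexity radius. We need to graft a simplex rather than a ball, which we do by a fast warping in the spirit of Farrell and Jones [8].

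## 2 Background

Homology has coefficients in a fixed field, and $b_k$ denotes the $k$th Betti number.

### 2.1 Convexity radius and geodesic samples

Let $\mathbb X$ be a compact Riemannian manifold, possibly with boundary, with geodesic distance $d$. We call it *closed* if it has no boundary. As in [5], an open ball is *strongly convex* if any two points of its closure are joined by a unique shortest path, whose interior lies in the ball. The *convexity radius* $\varrho_c(\mathbb X)$ is the largest number such that all balls of smaller radius are strongly convex. A finite set $L$ is an *ε-sample* if $d(x,L)<\varepsilon$ for all $x\in\mathbb X$.

The *focal radius* $r_f(\mathbb X)$ is the largest number $r\le\infty$ such that $|J|'>0$ on $(0,r)$ for every non-zero normal Jacobi field $J$ with $J(0)=0$ along a unit-speed geodesic. Let $\ell_c(\mathbb X)$ be the length of a shortest closed geodesic. For closed $\mathbb X$, Dibble [7, Theorem 2.6] proved that

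$$\varrho_c(\mathbb X)=\min\{r_f(\mathbb X),\ \ell_c(\mathbb X)/4\}.\tag{1}$$

Moreover, the injectivity radius is at least $2\varrho_c(\mathbb X)$, and $d(z,\cdot)^2$ is strictly convex on $B(z,\varrho_c(\mathbb X))$. These two facts, also in [7], show that his definition of the convexity radius agrees with ours. We use the following consequences of (1), for closed manifolds.

- The function $d(z,\cdot)$ is convex along geodesics in $B(z,\varrho_c(\mathbb X))$. Indeed, its Hessian vanishes radially and is given by $\langle J',J\rangle>0$ in the other directions.
- The convexity radius of a Riemannian product is at least the minimum of those of its factors. Indeed, Jacobi fields split along the factors, and closed geodesics project to closed geodesics or points.

We also use that, for every $N\ge2$, there are closed hyperbolic $N$-manifolds of arbitrarily large injectivity radius [7, Lemma 3.3].

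### 2.2 Nested pairs of Rips filtrations

The simplices of the Rips complex $R_\delta(L)$ are the non-empty subsets of $L$ of diameter less than δ. Given $f:\mathbb X\to\mathbb R$, put $F_\alpha=f^{-1}((-\infty,\alpha])$ and $L_\alpha=L\cap F_\alpha$. For $0<\delta\le\delta'$, the *$k$th module of the pair* $(\delta,\delta')$ is

$$\Gamma^k_\alpha=\operatorname{im}\big(H_k(R_\delta(L_\alpha))\to H_k(R_{\delta'}(L_\alpha))\big).$$

It serves as an approximation of the *$k$th module of $f$*, namely $\{H_k(F_\alpha)\}$. Two modules are *$e$-interleaved* if there are morphisms in both directions that raise the index by $e$ and whose two composites are the structure maps.

We need the following facts from [3]. Continuous functions on compact manifolds have tame modules, and hence persistence diagrams. The diagrams of $e$-interleaved tame modules are at bottleneck distance at most $e$. If the structure map from α to β is non-zero, then the diagram has a point in $[-\infty,\alpha]\times[\beta,\infty]$. Conversely, a point in $[-\infty,\alpha)\times(\beta,\infty]$ makes that map non-zero.

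Let $b_k(L;\delta,\delta')$ be the rank of $H_k(R_\delta(L))\to H_k(R_{\delta'}(L))$. The pair is *exact* for $(\mathbb X,L)$ if $b_k(L;\delta,\delta')=b_k(\mathbb X)$ for all $k$. These two numbers count the infinite intervals of the two modules. Hence a pair that is not exact has *infinite* bottleneck error in some degree, for every continuous $f$.

**Note on notation.** We identify complexes with their realizations, and write a point of $R_\delta(L)$ as $u=\sum_p u_p\,p$. For $k\ge1$ we put

$$J_k=\frac2\pi\arccos\frac1{\sqrt{k+1}}.$$

Thus $J_1=1/2$, and $1-J_k\sim 2/(\pi\sqrt k)$ as $k\to\infty$.

## 3 Structural properties

Our main result describes all the pairs that carry a guarantee.

**Theorem 3.1** *Let $\varepsilon,\varrho>0$ and $0<\delta\le\delta'$. The following are equivalent.*

1. *$2\varepsilon\le\delta$ and $\delta+\varepsilon\le\delta'\le\varrho$.*
2. *For every compact Riemannian manifold $\mathbb X$, possibly with boundary, with $\varrho_c(\mathbb X)\ge\varrho$, every ε-sample $L$, every $c$-Lipschitz function $f$ and every $k$, the $k$th modules of $f$ and of the pair are $c\delta'$-interleaved.*
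3. *The pair is exact for every ε-sample of every closed connected Riemannian manifold with $\varrho_c\ge\varrho$.*

The necessity of the inequalities comes from the following example.

**Theorem 3.2** *Let $0<\varepsilon\le\varrho/2$ and $\eta>0$. There are a closed connected Riemannian manifold $\mathbb X$ with $\varrho_c(\mathbb X)=\varrho$ and an ε-sample $L$ such that every pair that is exact for $(\mathbb X,L)$ satisfies*

$$\delta>2\varepsilon-\eta,\qquad \delta+\varepsilon-\eta<\delta'\le\tfrac43\varrho,\qquad\text{and}\qquad \delta'<\varrho+\eta\ \text{ if }\ \delta\le\varrho .$$

**Corollary 3.3** *Let $\varepsilon,\varrho>0$. In each of the following statements, $\mathbb X$ is a closed connected Riemannian manifold with $\varrho_c(\mathbb X)=\varrho$ and $L$ is an ε-sample of it.*

1. *There are $\mathbb X$ and $L$ such that no complex $R_\delta(L)$, $\delta>0$, has the Betti numbers of $\mathbb X$.*
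2. *If $\varepsilon>\varrho/3$, there are $\mathbb X$ and $L$ for which no pair is exact.*

The error bound of Theorem 3.1 is also optimal.

**Theorem 3.4** *Assume condition 1 of Theorem 3.1, and let $c>0$ and $0<\beta<\delta'$. There are a closed connected Riemannian manifold $\mathbb X$ with $\varrho_c(\mathbb X)\ge\varrho$, a $c$-Lipschitz function $f$, a degree $k$ and a finite set $L^*\subset\mathbb X$ with the following property. For every ε-sample $L\supseteq L^*$, the $k$th diagrams of $f$ and of the pair are at bottleneck distance at least $c\beta$.*

In a fixed degree the required gap is smaller.

**Theorem 3.5** *Let $k\ge1$, $\varepsilon,\varrho>0$ and $0<\delta\le\delta'$.*

1. *Suppose that $2\varepsilon\le\delta$ and $\frac k{k+1}\delta+\varepsilon\le\delta'\le\varrho$. Then, for every closed $\mathbb X$ with $\varrho_c(\mathbb X)\ge\varrho$, every ε-sample and every $c$-Lipschitz $f$, the $k$th modules of $f$ and of the pair are $c\delta'$-interleaved.*
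2. *Suppose that $\delta'<J_k\delta+\varepsilon$. Then some closed connected $\mathbb X$ with $\varrho_c(\mathbb X)\ge\varrho$ has an ε-sample $L$ with $b_k(L;\delta,\delta')>b_k(\mathbb X)$.*

Section 3.1 introduces two maps between the manifold and its Rips complexes. Section 3.2 derives the upper bounds from them. The lower bounds are proved in Section 4.

### 3.1 Preliminaries: from the manifold to the complex and back

Let $L$ be an ε-sample of $\mathbb X$. Define $g:\mathbb X\to R_{2\varepsilon}(L)$ by taking the coordinates of $g(x)$ proportional to $(\varepsilon-d(x,p))_+$. The support of $g(x)$ is $L\cap B(x,\varepsilon)$.

For the reverse direction, order $L$, and let σ be a simplex of diameter less than $\varrho_c(\mathbb X)$, with last vertex $p$. Write $u\in\sigma$ as $(1-\lambda)u^-+\lambda p$, with $u^-$ in the face opposite to $p$. Put $h(p)=p$, and let $h(u)$ be the point at fraction λ along the shortest path from $h(u^-)$ to $p$. Induction on the dimension shows that this path is unique and that:

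**(H1)** Every closed ball of radius less than $\varrho_c(\mathbb X)$ that contains σ contains $h(\sigma)$. In particular $d(h(u),q)\le\operatorname{diam}\sigma$ for all vertices $q$ of σ.

**(H2)** If $\mathbb X$ is closed, then $d(q,h(u))\le\sum_p u_p\,d(q,p)$ for all vertices $q$ of σ.

Property (H2) uses the convexity of $d(q,\cdot)$. Unique shortest paths in a compact length space depend continuously on their endpoints. So $h$ is a continuous map $R_\delta(L)\to\mathbb X$ for every $\delta\le\varrho_c(\mathbb X)$.

**Lemma 3.6** *Let $\delta\le\varrho_c(\mathbb X)$, $\delta'\ge\max\{\delta,2\varepsilon\}$ and $k\ge0$. Assume that $\delta'\ge\delta+\varepsilon$, or that $\mathbb X$ is closed and $\delta'\ge\frac k{k+1}\delta+\varepsilon$. Then, on the $k$-skeleton of $R_\delta(L)$, the map $g\circ h$ is homotopic in $R_{\delta'}(L)$ to the inclusion. Over a simplex σ, the homotopy involves only vertices at distance less than $\delta'$ from some vertex of σ.*

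**Proof.** Let $u\in\sigma$. By (H1), the points in the support of $g(h(u))$ are at distance less than $\delta+\varepsilon$ from all vertices of σ. They are at distance less than $2\varepsilon$ from each other. Under the first assumption, the straight-line homotopy therefore works.

Under the second assumption, let $D<\delta$ be the largest diameter of a simplex of the $k$-skeleton. Choose $0\le\theta<\frac1{k+1}$ with $(1-\theta)D\le\frac k{k+1}\delta$. Let $u'\in\sigma$ have coordinates proportional to $(u_p-\theta)_+$. This is well defined, since some $u_p$ is at least $\frac1{k+1}$. For $p$ in the support of $u'$, (H2) gives

$$d(p,h(u))\le(1-u_p)D\le\tfrac k{k+1}\delta .$$

Hence the supports of $u'$ and $g(h(u))$ together form a simplex of $R_{\delta'}(L)$. Move linearly from $u$ to $u'$, and then to $g(h(u))$. □

In degree 1 no convexity is needed.

**Lemma 3.7** *Let $L\subset\mathbb X$ be finite, and let every point of $\mathbb X'\subseteq\mathbb X$ be at distance less than $\varepsilon'$ from $L$. Define $g$ on $\mathbb X'$ using $\varepsilon'$. Assume that the ends of each edge of $R_\delta(L)$ are joined by a shortest path of $\mathbb X$ lying in $\mathbb X'$. If $\delta'\ge\max\{\delta,2\varepsilon'\}$, then the image of $H_1(R_\delta(L))$ in $H_1(R_{\delta'}(L))$ is contained in $g_*H_1(\mathbb X')$.*

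**Proof.** Define $h$ on each edge by such a path, at constant speed. Then (H2) holds on edges, and $\delta'\ge\delta/2+\varepsilon'$. So the second part of the previous proof applies with $k=1$. □

### 3.2 Proof of the upper bounds

We prove the implication 1 ⇒ 2 of Theorem 3.1 and part 1 of Theorem 3.5. In both cases $2\varepsilon\le\delta\le\delta'\le\varrho_c(\mathbb X)$, and Lemma 3.6 applies.

Since $f$ is $c$-Lipschitz, $g$ maps $F_\alpha$ into $R_\delta(L_{\alpha+c\varepsilon})$. By (H1), $h$ maps $R_{\delta'}(L_\alpha)$ into $F_{\alpha+c\delta'}$. We obtain maps

$$\mu_\alpha:H_k(F_\alpha)\to\Gamma^k_{\alpha+c\varepsilon},\qquad \nu_\alpha:\Gamma^k_\alpha\to H_k(F_{\alpha+c\delta'}),$$

which commute with the structure maps.

By (H1), $h(g(x))\in B(x,\varepsilon)$. Moving along shortest paths therefore deforms $h\circ g$ on $F_\alpha$ to the inclusion, within $F_{\alpha+c\varepsilon}$. So $\nu\circ\mu$ is a structure map.

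A class of $\Gamma^k_\alpha$ is represented by a simplicial $k$-cycle $z$ of $R_\delta(L_\alpha)$. By Lemma 3.6, $g(h(z))$ is homologous to $z$ in $R_{\delta'}(L_{\alpha+c\delta'})$. So $\mu\circ\nu$ is a structure map too. Since $\varepsilon\le\delta'$, the modules are $c\delta'$-interleaved. □

## 4 Constructions

Section 4.1 builds the basic manifold, and Section 4.2 uses it to create spurious cycles. Sections 4.3 and 4.4 then complete the proofs of the results of Section 3.

### 4.1 Many points that no ball can gather

**Proposition 4.1** *Let $k\ge1$, $N\ge3$, $a,s,R>0$ and $0<r<J_ka$. There are a closed connected Riemannian manifold $M$ with $\varrho_c(M)\ge R$, distinct points $v_1,\dots,v_N\in M$ at mutual distances at most $a$, and a set $W\subseteq M$ such that:*

1. *every point of $M$ is at distance at most $s$ from some point of $W$;*
2. *for every $w\in W$, at most $k$ of the $v_j$ satisfy $d(w,v_j)\le r+s$.*

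*In particular, a closed ball of radius $r$ contains at most $k$ of the $v_j$.*

**Proof.** *Step 1: a spherical simplex.* For $\zeta\in(0,1)$, put

$$r_*=\arccos\sqrt{\frac{1+k\zeta}{k+1}}.$$

As $\zeta\to0$, the ratio $r_*/\arccos\zeta$ tends to $J_k$. Fix ζ for which it exceeds $r/a$. The statement is invariant under scaling, so we may assume $a=\arccos\zeta<\pi/2$, and then $r<r_*$. Choose $\theta>0$ with

$$r+3\theta<r_*,\qquad 2\theta<s,\qquad a+2\theta<\pi/2 .$$

Take unit vectors $v_1,\dots,v_N\in\mathbb R^N\subset\mathbb R^{N+1}$ with mutual inner products ζ. The sum of any $k+1$ of them has norm $\sqrt{(k+1)(1+k\zeta)}$. Taking inner products with this sum shows that

$$\text{no point of the unit sphere }S^N\text{ is at distance less than }r_*\text{ from }k+1\text{ of the }v_j.\tag{2}$$

The spherical convex hull of the $v_j$ lies in an equator of $S^N$. It has diameter $a$: two of its points have non-negative coefficients with sums at least 1, so their inner product is at least ζ.

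Let Ω be a smooth convex body that contains this hull, lies in its θ-neighborhood, and has a boundary Σ with positive definite second fundamental form. It exists by the approximation of convex bodies [18, Section 3.4], applied in a gnomonic chart. We have $\operatorname{diam}\Omega\le a+2\theta$. Since Ω lies within θ of an equator, each of its points is within θ of Σ.

*Step 2: a negatively curved exterior.* Just outside Ω, the round metric has the form $dt^2+G_t$ on $\Sigma\times[0,t_1]$, where $t$ is the distance to Ω. For a small $t_1<1$, the principal curvatures of these levels are at least some $\kappa\in(0,1]$. Extend $G_t$ smoothly to all $t\ge0$, so that for $t\ge1$ it is a fixed metric of curvature 1 on $\Sigma\cong S^{N-1}$. Let $C$ satisfy $G_{t'}\le C^2G_t$ for all $t,t'$. Choose $\tau>0$ with

$$2\tau\le\min\{\theta,t_1\},\qquad D:=a+2\theta+8\sqrt{\tau/\kappa}<\pi/2 .$$

Fix a smooth non-decreasing function equal to 0 for $t\le0$ and to 1 for $t\ge\tau$. Let ψ be λ times this function, where λ is large, and let $\varphi(t)=\exp\int_0^t\psi$. On $\widetilde M=\Omega\cup(\Sigma\times[0,\infty))$, use the round metric on Ω and

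$$G=dt^2+\varphi(t)^2G_t$$

outside. This metric is smooth and complete. We set $t=0$ on Ω.

Let $S_0$ and $K_0$ be the shape operator of the levels and the sectional curvature for $dt^2+G_t$. The shape operator for $G$ is $S_0+\psi I$. For orthonormal $U,V$ tangent to a level, the Riccati and Gauss equations give

$$K(U,\partial_t)=K_0(U,\partial_t)-\psi'-\psi^2-2\psi\langle S_0U,U\rangle,$$

$$K(U,V)=\varphi^{-2}K_{G_t}(U,V)-\det\big((S_0+\psi I)|_{\operatorname{span}(U,V)}\big).$$

Here the determinant is that of the restricted bilinear form. By the Codazzi equation, the mixed component $\operatorname{Rm}(U,V,U,\partial_t)$ is $\varphi^{-1}$ times the corresponding normalized component for $dt^2+G_t$. Every plane has an orthonormal basis $U,\ \cos\omega\,V+\sin\omega\,\partial_t$. Its curvature is a convex combination of the two displayed ones, plus a term bounded by the mixed component.

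For $t\le t_1$ we have $K_0=1$, $S_0>0$ and $K_{G_t}=1+\det S_0$, and the mixed components vanish. So $K\le1-\psi^2$ there. For $t\ge\tau$ we have $\psi=\lambda$ and $K\le-\lambda^2+O(\lambda)$, uniformly in $t$. We can therefore fix λ so large that

$$K\le1\text{ everywhere},\qquad K\le-\lambda^2/4\text{ for }t\ge\tau,\qquad\text{all levels are strictly convex},\tag{3}$$

$$\operatorname{arccot}(\lambda/2)+D<\pi/2,\qquad C(r+s)e^{-\lambda\tau}\le\theta.\tag{4}$$

For $t\ge1$ we can write $\varphi=e^{\lambda(t-t_0)}/(2\lambda)$ for some $t_0$. Let χ be a smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For a large $T\ge\max\{1,r+s\}$, replace φ on $[T,\infty)$ by

$$\frac{e^{\lambda(t-t_0)}-\chi(t-T)\,e^{-\lambda(t-t_0)}}{2\lambda}.$$

As $T\to\infty$, the ratio $\varphi'/\varphi$ tends to λ, and the curvatures $-\varphi''/\varphi$ and $(1-\varphi'^2)/\varphi^2$ tend to $-\lambda^2$, uniformly on $[T,\infty)$. So (3) still holds for large $T$. The region $\{t\ge T+1\}$ is now isometric to the complement of a ball of radius $T+1-t_0$ in the hyperbolic space of curvature $-\lambda^2$.

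*Step 3: absence of focal points.* By (3), $t$ is convex along geodesics. A unit-speed geodesic thus meets $\{t\le\tau\}$ in an interval, made of at most one arc in Ω and at most two arcs in $\{0<t\le\tau\}$.

The arc in Ω has length at most $a+2\theta$. On the other arcs $\ddot t\ge\kappa(1-\dot t^2)$, so $t+t^2/2$ has second derivative at least κ. Its values lie in $[0,2\tau]$, so each of these arcs has length at most $4\sqrt{\tau/\kappa}$. The whole interval therefore has length at most $D$. There is also no closed geodesic, since $t$ would be constant along it, which is impossible both in Ω and on a strictly convex level.

Let $J$ be a non-zero normal Jacobi field with $J(0)=0$, and let $y=|J|$. While $y>0$ we have $y''\ge-Ky$, where $K$ is the curvature of the plane spanned by $J$ and the velocity. Define $\vartheta\in(0,\pi)$ by $\cot\vartheta=y'/y$. Then $\vartheta(0^+)=0$ and

$$\vartheta'\le\cos^2\vartheta+K\sin^2\vartheta .$$

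Inside $\{t\le\tau\}$ this gives $\vartheta'\le1$. Outside, it gives $\vartheta'<0$ whenever $\operatorname{arccot}(\lambda/2)<\vartheta\le\pi/2$. Hence $\vartheta\le\operatorname{arccot}(\lambda/2)+D<\pi/2$ at all times, by (4). So $y'>0$ at all positive times.

*Step 4: closing up.* Take a closed connected $N$-manifold of curvature $-\lambda^2$ whose injectivity radius exceeds $T+1-t_0+5R$. Replace a ball of radius $T+1-t_0$ in it by $\{t\le T+1\}$, and call the result $M$.

A geodesic of $M$ of length at most $4R$ either misses the inserted piece or lies in $\{t<T+1+5R\}$, where $M$ agrees with $\widetilde M$. In either case it is not closed, and its non-zero normal Jacobi fields with $J(0)=0$ satisfy $|J|'>0$. By (1), $\varrho_c(M)\ge R$. The $v_j$ are at mutual distances at most $a$, since Ω is convex in the sphere.

*Step 5: the set $W$.* Put $W=\{w:\ d(w,\Omega)\ge s-\theta\}$. Any other point reaches $W$ by moving at most θ to leave Ω, and then at most $s-\theta$ along a $t$-line. This proves property 1.

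Suppose that $w\in W$ is within $r+s$ of $k+1$ of the $v_j$. Shortest paths from $w$ to these points lie in $\{t\le r+s\}$. Write $w=(\sigma,t(w))$, and note that $t(w)\ge s-\theta>2\tau$. Let $y=(\sigma,2\tau)$, and let $y_j$ be the first point at level $2\tau$ on the path to $v_j$. We regard $y$ and $y_j$ as points of $S^N$.

Before $y_j$ we have $\varphi\ge e^{\lambda\tau}$. Projecting this part of the path to the level $2\tau$ and using (4) gives $d_{S^N}(y,y_j)\le\theta$. After $y_j$, the path stays in $\{t\le2\tau\}$ by convexity of $t$, and there $G$ dominates the round metric. The length of this part is at most

$$(r+s)-(s-\theta-2\tau)\le r+2\theta .$$

Hence $d_{S^N}(y,v_j)\le r+3\theta<r_*$ for $k+1$ indices $j$, which contradicts (2). This proves property 2. The last assertion follows from properties 1 and 2 by the triangle inequality. □

### 4.2 Spurious cycles

On a flat torus $\mathbb T=\mathbb R^{k+1}/\ell\mathbb Z^{k+1}$, we write $q$ for the coordinate and $q_1\in[-\ell/2,\ell/2)$ for its first component.

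**Proposition 4.2** *Let $k\ge1$ and $s,R>0$, and let $Y$ be a closed connected Riemannian manifold or a point. Let $(\delta_i,\delta_i')$ be finitely many pairs with $0<\delta_i\le\delta_i'<J_k\delta_i+s$. There are a closed connected manifold $M$ and a flat torus $\mathbb T$, both of convexity radius at least $R$, and subsets $A,P$ of $\mathbb X=M\times Y\times\mathbb T$, with $P$ finite, such that:*

1. *the slab $\mathbb X^0=\{|q_1|\le R\}$ is contained in $A$ and disjoint from $P$;*
2. *every point of $\mathbb X$ is within distance $s$ of a point of $A$ with the same coordinate $q$;*
3. *if $L$ is finite and $P\subseteq L\subseteq A\cup P$, then $b_k(L;\delta,\delta')>b_k(\mathbb X)$ whenever $\delta_i\le\delta\le\delta'\le\delta_i'$ for some $i$.*

**Proof.** For each $i$, choose $0<a_i<\delta_i$ and $0<r_i<J_ka_i$ with $\delta_i'\le r_i+s$. Triangulate the boundary of the cube $[-2\delta_i',2\delta_i']^{k+1}$ by simplices of diameter less than $\sqrt{\delta_i^2-a_i^2}$. Call the vertices $q^1,\dots,q^{N}$. Apply Proposition 4.1 with $k,N,a_i,r_i,s,R$ to obtain $M_i$, $W_i$ and points $v_j$. Put

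$$P_i=\{(v_j,q^j):\ 1\le j\le N\}\subset M_i\times\mathbb R^{k+1}.$$

The fundamental cycle of the triangulation gives a $k$-cycle $z_i$ of $R_{\delta_i}(P_i)$. The piecewise affine map $(v_j,q^j)\mapsto q^j$ sends $R_{\delta_i'}(P_i)$ into $\mathbb R^{k+1}\setminus\{0\}$, because each simplex stays within $\delta_i'$ of a point of norm at least $2\delta_i'$. It sends $z_i$ to a generator of $H_k(\mathbb R^{k+1}\setminus\{0\})$. So $z_i$ is not a boundary in $R_{\delta_i'}(P_i)$.

Let $M=\prod_iM_i$. The number $B=b_k(\mathbb X)+1$ does not depend on the side length ℓ of the torus. Take $\ell\ge4R$ so large that we can place in $\mathbb T$, for each $i$, $B$ isometric translates of $[-4\delta_i',4\delta_i']^{k+1}$, all pairwise disjoint and disjoint from $\{|q_1|\le R\}$. Call them the *sites of type $i$*.

Over each site of type $i$, place the corresponding translate of $P_i$, fixing its coordinates in $Y$ and in the other factors of $M$. Let $P$ be the union of all these copies. Let $A$ be the set of points whose $M_i$-coordinate lies in $W_i$ whenever their coordinate $q$ lies in a site of type $i$. Properties 1 and 2 follow at once.

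Now fix $L$, an index $i$ and a copy $P'$ of $P_i$. We claim that no $x\in L\setminus P'$ is at distance less than $\delta_i'$ from $k+1$ points of $P'$. If $x$ is not over the site of $P'$, then it is at distance at least $2\delta_i'$ from $P'$. If it is over that site, then $x\in A$, so its $M_i$-coordinate lies in $W_i$ and Proposition 4.1 applies.

By the claim, a $(k+1)$-simplex of $R_{\delta_i'}(L)$ that has a $k$-face in $P'$ lies entirely in $P'$. So discarding all $k$-simplices not contained in $P'$ sends boundaries of $R_{\delta_i'}(L)$ to boundaries of $R_{\delta_i'}(P')$. This operation preserves the copy of $z_i$ in $P'$ and kills the other copies. The $B$ copies are therefore linearly independent in $H_k(R_{\delta_i'}(L))$, and $b_k(L;\delta_i,\delta_i')\ge B$. Finally, the map for $(\delta_i,\delta_i')$ factors through the map for $(\delta,\delta')$. □

**Proof of Theorem 3.5, part 2.** Choose $0<s<\varepsilon$ with $\delta'<J_k\delta+s$. Apply Proposition 4.2 to the single pair $(\delta,\delta')$, with $R=\varrho$ and $Y$ a point. Let $L$ consist of $P$ and a finite subset of $A$ that is at distance less than $\varepsilon-s$ from every point of $A$. □

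### 4.3 Proof of Theorem 3.2

Let $\mathbb S^m$ be the round sphere of radius $2\varrho/\pi$, whose convexity radius is ϱ. The $m+2$ vertices of an inscribed regular simplex are at mutual geodesic distance

$$e_m=\frac{2\varrho}\pi\arccos\frac{-1}{m+1}.$$

The sequence $e_m$ decreases from $e_1=\frac43\varrho$ to ϱ. Fix $n\ge2$ with $e_n<\varrho+\eta$, and put

$$\gamma=\min\Big\{\eta,\ \frac{\varepsilon}{n+1},\ e_n-\varrho\Big\},\qquad\xi=\gamma/8,\qquad s=\varepsilon-4\xi .$$

**The manifold.** Choose $k$ with $2\varrho(1-J_k)<\xi$. Apply Proposition 4.2 with $Y=\mathbb S^1\times\mathbb S^n$, $R=4\varrho$, and the pairs

$$\delta_i=i\xi,\qquad\delta_i'=\delta_i+s-\xi\qquad(0<i\xi\le2\varrho).$$

The resulting product $\mathbb X$ has $\varrho_c(\mathbb X)\ge\varrho$. Equality holds by (1), because $\mathbb S^1$ has length $4\varrho$.

**The sample.** Pick a point $x_0$ with $q_1=2\varrho$. Consider the two *holes*

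$$\{|q_1|<s+2\xi\}\qquad\text{and}\qquad B(x_0,2s+4\xi).$$

Since $2s+4\xi<2\varepsilon\le\varrho$, they have disjoint closures and lie in the interior of $\mathbb X^0$. Let $A'$ be $A$ minus the holes. Fix copies of the factors $\mathbb S^1$ and $\mathbb S^n$ in $\{q_1=-2\varrho\}\subset A'$.

Let $L'$ be a finite subset of $A'$ at distance less than ξ from every point of $A'$. We require it to contain the vertices of a regular simplex in each of these two spheres. Put $L=L'\cup P\cup\{x_0\}$.

A point outside the holes is within $s$ of $A'$. A point in a hole is within $s+2\xi$ of $x_0$ or of the boundary of that hole, and this boundary lies in $A'$. So $L$ is an ε-sample.

Let $(\delta,\delta')$ be an exact pair. We constrain it in four steps.

**(a) We have $\delta>2s=2\varepsilon-\gamma$.** If $\delta'\le2s+4\xi$, then $x_0$ is isolated in $R_{\delta'}(L)$, and exactness fails in degree 0. So $\delta'>2s+4\xi$. Suppose that $\delta\le2s$, and put

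$$\mathbb X'=\mathbb X\setminus\big(\{|q_1|<2\xi\}\cup B(x_0,s+4\xi)\big).$$

Every point of $\mathbb X'$ is within $s$ of $A'$, hence at distance less than $s+\xi$ from $L$. The ends of an edge of $R_\delta(L)$ lie outside the holes, and each point of a shortest path between them is within $s$ of one of them. So this path lies in $\mathbb X'$.

Lemma 3.7 with $\varepsilon'=s+\xi$ now gives $b_1(L;\delta,\delta')\le b_1(\mathbb X')$. Removing the slab turns a circle factor into an interval. Removing the ball does not affect $H_1$, as $\dim\mathbb X\ge3$. Thus $b_1(\mathbb X')=b_1(\mathbb X)-1$, a contradiction.

**(b) If $\delta\le2\varrho$, then $\delta'>\delta+\varepsilon-\gamma$.** Otherwise, choose $i$ with $\delta_i\le\delta<\delta_i+\xi$. Then $\delta'\le\delta+s-4\xi\le\delta_i'$, and Proposition 4.2 contradicts exactness in degree $k$.

Since $\gamma\le\varepsilon/3$, steps (a) and (b) show that $\delta'\ge2\varepsilon$ in all cases. So $g$ maps $\mathbb X$ into $R_{\delta'}(L)$.

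**(c) If $m\in\{1,n\}$ and $\delta'>e_m$, then $g_*:H_m(\mathbb X)\to H_m(R_{\delta'}(L))$ is not injective.** The chosen copy of $\mathbb S^m$ is a factor of $\mathbb X$, so its fundamental class is non-zero. The vertices $w_0,\dots,w_{m+1}$ of its regular simplex span a simplex of $R_{\delta'}(L)$.

Define $g'$ on $\mathbb S^m$ by giving $w_j$ a weight proportional to $(\varrho-d(x,w_j))_+$. Some weight is positive, because the $w_j$ are not contained in a closed hemisphere. The map $g'$ takes its values in one simplex, so it is null-homotopic.

Define $g''$ on $\mathbb S^m$ in the same way as $g$, with ξ in place of ε. Since $\delta'\ge2\varepsilon$, the maps $g$ and $g''$ are linearly homotopic. Since $\delta'>e_m\ge\varrho+\xi$, so are $g''$ and $g'$. Hence $g_*$ kills the fundamental class.

**(d) Conclusion.** By Lemma 3.7 with $\mathbb X'=\mathbb X$, the image of $H_1(R_\delta(L))$ lies in $g_*H_1(\mathbb X)$. Exactness and (c) force $\delta'\le e_1=\frac43\varrho$. In particular $\delta\le2\varrho$, so (b) applies.

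Finally, suppose that $\delta\le\varrho$. We have $\gamma\le\frac\varepsilon{n+1}\le\frac\delta{n+1}$, so (b) gives $\delta'\ge\frac n{n+1}\delta+\varepsilon$. By Lemma 3.6, the image of $H_n(R_\delta(L))$ lies in $g_*H_n(\mathbb X)$. Exactness and (c) force $\delta'\le e_n<\varrho+\eta$. □

**Proof of Corollary 3.3.** An $\varepsilon_0$-sample is an ε-sample when $\varepsilon_0\le\varepsilon$, so we may assume $\varepsilon\le\varrho/2$. For part 1, take $\eta<\varepsilon$ in Theorem 3.2. Then no pair with $\delta'=\delta$ is exact.

For part 2, take $\eta<\varepsilon-\varrho/3$. An exact pair with $\delta\le\varrho$ would satisfy $3\varepsilon-2\eta<\delta'<\varrho+\eta$. One with $\delta>\varrho$ would satisfy $\varrho+\varepsilon-\eta<\delta'\le\frac43\varrho$. Both are impossible. □

**End of the proof of Theorem 3.1.** The implication 2 ⇒ 3 follows by taking $f=0$. Assume condition 3. By Corollary 3.3, $\varepsilon\le\varrho/3$. Apply Theorem 3.2 with $\varrho'=\max\{\varrho,\delta\}$ in place of ϱ, and let $\eta\to0$. We get $2\varepsilon\le\delta$ and $\delta+\varepsilon\le\delta'\le\varrho'$. In particular $\varrho'>\delta$, so $\varrho'=\varrho$. □

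### 4.4 Proof of Theorem 3.4

We may assume $c=1$. Choose $k\ge1$, $a$ and $r$ with $a<\delta'$ and $\beta<r<J_ka$. Triangulate $Q=[-10\delta',10\delta']^{k+1}$ by simplices of diameter less than $\min\{\delta,\sqrt{\delta'^2-a^2}\}$. Let $q^1,\dots,q^{N-1}$ be the interior vertices.

Take $M$ and $v_1,\dots,v_N$ from Proposition 4.1, with $R=3\varrho$ and any $s$. Let $\mathbb X=M\times\mathbb T$, where the torus has side $100\varrho$ and contains $Q$. Put

$$p_j=(v_j,q^j)\quad(j<N),\qquad P=\{p_j\},\qquad Z=\{v_N\}\times\partial Q,$$

$$f=\min\{d(\cdot,Z)-3\delta',\ d(\cdot,P)\}.$$

This function is 1-Lipschitz, and $F_{-3\delta'}=Z$. Let $L^*$ consist of $P$ and the points $(v_N,q)$ for all boundary vertices $q$. Let $L\supseteq L^*$ be an ε-sample.

**The class of $Z$ survives in $F_\beta$.** A point $x\in F_\beta$ has its coordinate $q$ in $[-14\delta',14\delta']^{k+1}$. If $\|q\|_\infty\le5\delta'$, then $x$ is too far from $Z$ and must be within β of $P$. For such $x$, let $\bar q(x)$ be the average of the $q^j$ with weights $(r-d(x,p_j))_+$. We have $\|\bar q-q\|<\delta'$. By Proposition 4.1, at most $k$ of the weights are non-zero.

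Let $\chi(q)\in[0,1]$ be continuous, equal to 1 for $\|q\|_\infty\le2\delta'$ and to 0 for $\|q\|_\infty\ge4\delta'$. Define

$$\Phi=\chi\,\bar q+(1-\chi)\,q:\ F_\beta\to\mathbb R^{k+1}.$$

Choose a point $o$ with $\|o\|_\infty<\delta'$ that lies in no convex hull of $k$ or fewer of the $q^j$. Then Φ misses $o$. Indeed, $\Phi=\bar q$ when $\|q\|_\infty\le2\delta'$, and $\|\Phi\|_\infty>\delta'$ otherwise. Since Φ maps $Z$ homeomorphically onto $\partial Q$, the map $H_k(F_{-3\delta'})\to H_k(F_\beta)$ is non-zero.

**The map $\Gamma^k_{-2\delta'}\to\Gamma^k_0$ is zero.** The triangulation of $\partial Q$ gives a cycle $z_0$ in $R_\delta(L_{-3\delta'})$. The triangulation of $Q$ shows that $z_0$ bounds in $R_{\delta'}(L_0)$. The map $h$ is affine on the simplices of $z_0$, so $h(z_0)$ is the fundamental cycle of $Z$.

The set $F_{-\delta'}$ is the closed $2\delta'$-neighborhood of $Z$. It deformation retracts onto $Z$: first contract the $M$-coordinate to $v_N$ along shortest paths, then project $q$ radially to $\partial Q$. So $h(z_0)$ spans $H_k(F_{-\delta'})$.

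Let $z$ be any $k$-cycle of $R_\delta(L_{-2\delta'})$. Then $h(z)$ lies in $F_{-\delta'}$, where it is homologous to a multiple of $h(z_0)$. The map $g$ sends $F_{-\delta'}$ into $R_{\delta'}(L_0)$. By Lemma 3.6, $z$ is homologous in $R_{\delta'}(L_0)$ to the same multiple of $z_0$, and hence to zero.

**Conclusion.** The $k$th diagram of $f$ has a point with birth at most $-3\delta'$ and death at least β. Its distance to the diagonal exceeds β. If the bottleneck distance were less than β, this point would be matched to one with birth less than $-2\delta'$ and positive death. The map $\Gamma^k_{-2\delta'}\to\Gamma^k_0$ would then be non-zero, a contradiction. □

## 5 Applications & Discussion

**Choosing the two scales.** The cheapest pair with a guarantee in all dimensions and degrees is $R_{2\varepsilon}\subseteq R_{3\varepsilon}$. It requires $\varepsilon\le\varrho/3$ and has error $3c\varepsilon$. The corresponding values in [5] are $R_{2\varepsilon}\subseteq R_{4\varepsilon}$, $\varepsilon<\varrho/4$ and $4c\varepsilon$.

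Theorem 3.4 concerns the diagram as the algorithm returns it. The maps of Section 3.2 shift by the unequal amounts $c\varepsilon$ and $c\delta'$. If $c$ and ε are known, translating the output along the diagonal therefore gives the bound $c(\delta'+\varepsilon)/2$.

**Using a single complex.** By Corollary 3.3, no bound on $\varepsilon/\varrho_c$ alone ensures that some Rips complex has the right homology. This is consistent with Latschev's theorem, whose constants depend on the manifold. It shows that the results of [13, 16, 17] need more than the convexity radius, whereas the nested pair does not.

**Working in a fixed degree.** Put $\delta'=\delta\le\varrho$ in Theorem 3.5. On closed manifolds, one Rips filtration approximates the $k$th diagram within $c\delta$ as soon as $\delta\ge(k+1)\varepsilon$, with no curvature bound. It can fail whenever

$$\delta<\frac{\varepsilon}{1-J_k}\sim\frac\pi2\sqrt k\,\varepsilon .$$

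The two thresholds coincide for $k=1$.

## Final remarks

For $k\ge2$ we have not determined the exact threshold for a single complex, which lies between the orders $\sqrt k\,\varepsilon$ and $k\varepsilon$. Our examples have unbounded dimension, and they do not give the optimal constants in a fixed dimension. Finally, $1/3$ is the limit for pairs of Rips complexes. Whether another use of the distance matrix can recover the homology of all closed manifolds from sparser samples is a separate question, which we leave open.

## References

[1] E. André, J. Li, D. Loiseaux, and S. Oudot. Estimating the persistent homology of $\mathbb R^n$-valued functions using function-geometric multifiltrations. arXiv:2412.04162.

[2] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

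[3] F. Chazal, V. de Silva, M. Glisse, and S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.

[4] F. Chazal, V. de Silva, and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata*, 173:193–214, 2014.

[5] F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. Analysis of scalar fields over point cloud data. Research Report 6576, INRIA, 2008.

[6] F. Chazal and S. Y. Oudot. Towards persistence-based reconstruction in Euclidean spaces. In *Proc. 24th ACM Sympos. Comput. Geom.*, pages 232–241, 2008.

[7] J. Dibble. The convexity radius of a Riemannian manifold. arXiv:1412.0341.

[8] F. T. Farrell and L. E. Jones. Negatively curved manifolds with exotic smooth structures. *J. Amer. Math. Soc.*, 2:899–908, 1989.

[9] R. Gulliver. On the variety of manifolds without conjugate points. *Trans. Amer. Math. Soc.*, 210:185–201, 1975.

[10] J.-C. Hausmann. On the Vietoris-Rips complexes and a cohomology theory for metric spaces. In *Prospects in Topology*, Ann. of Math. Stud. 138, pages 175–188, 1995.

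[11] M. Katz. The filling radius of two-point homogeneous spaces. *J. Differential Geom.*, 18:505–511, 1983.

[12] R. Komendarczyk. Homotopy stability and Vietoris-Rips reconstruction for spaces with centers. arXiv:2612.46767.

[13] R. Komendarczyk, S. Majhi, and W. Tran. Topological stability and Latschev-type reconstruction theorems for spaces of curvature bounded above. arXiv:2406.04259.

[14] U. Lang and V. Schroeder. Jung's theorem for Alexandrov spaces of curvature bounded above. *Ann. Global Anal. Geom.*, 15:263–275, 1997.

[15] J. Latschev. Vietoris-Rips complexes of metric spaces near a closed Riemannian manifold. *Arch. Math.*, 77:522–528, 2001.

[16] S. Majhi. Demystifying Latschev's theorem: manifold reconstruction from noisy data. arXiv:2305.17288.

[17] S. Oudot and L. Waas. Function-Rips complexes in persistent homotopy theory: stability and persistent Latschev theorems. arXiv:2603.23460.

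[18] R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory*. Second edition, Cambridge Univ. Press, 2014.
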